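# When Is Greedier Better? The Exact Neighbor Recovery Rate of Greedy Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Huang, Li, Liu and Gau proposed to select several neighbors per iteration in sparse subspace clustering, by generalized orthogonal matching pursuit (GOMP). They left open how the residual deviates from the true subspace and how many neighbors each iteration should select. We address both questions under the noisy semi-random model, with no affinity assumption, in the regime where many neighbors are selected. If the number of iterations is large, GOMP asymptotically solves the best-subset problem. Its fraction of true neighbors then equals the share of the true cluster in an explicit $\ell_1$-type program, which involves neither the batch size nor the noise level. This yields a sharp threshold for almost all neighbors to be true, a closed-form rate beyond the threshold for subspaces with a common intersection, and the exact growth of the angle of deviation. It also shows that the stopping rule of Wu et al. returns a number of neighbors governed by the fourth root of the ambient dimension. Greed does pay when the iterations are few. On the same data and budget, one iteration can have true neighbor rate $0$, many iterations a rate arbitrarily close to $0$, and two iterations a rate tending to $1$.**

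## I. Introduction

### A. Motivation

Consider noisy points $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^n$ whose indices split into unknown clusters,

$$\{1,\dots,N\}=I_1\cup\cdots\cup I_L, \tag{1.1}$$

where the $N_k$ points of $I_k$ lie near a subspace $\mathcal S_k$ of dimension $d_k$. Sparse subspace clustering (SSC) [2] regresses each point on the others and partitions the resulting graph of neighbors. A neighbor is *true* if it belongs to the cluster of the point being regressed. Orthogonal matching pursuit (OMP) finds neighbors one at a time [4, 5], thresholding finds them all at once [8], and GOMP [1, 9] lies in between.

Most guarantees give sufficient conditions for all neighbors to be true; see [3–5] for clean data and [6–8] for noisy data. Wu et al. [1] argued that this criterion is too strict, and that one should study the *rate* at which true neighbors are recovered. They bounded this rate from below, and attributed the good behavior of GOMP to a smaller angle of deviation (AoD) between the residual and the true subspace. They left the analysis of the AoD, and the choice of batch sizes, to future work.

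The bounds of [1], like those of [6], require subspace affinities of order $1/\log N$, a range in which errors are already unlikely. They do not tell us the rate once errors occur. Moreover, a comparison of two lower bounds cannot decide which algorithm is better. For that we need the rate itself.

### B. Paper Contributions

1. We characterize the true neighbor rate for general subspace arrangements and for every schedule with many iterations (Theorem 3.1). It obeys the same convex program as the rate of the best subset of the same size. A sharp threshold and a closed formula follow (Corollaries 3.2 and 3.3). We know of no earlier exact rate for greedy SSC in the presence of errors.
2. We show that the tangent of the AoD grows linearly in the number of neighbors, with an explicit slope that is the same for all such schedules (Theorem 3.4).
3. We locate the stopping time of the rule in [1] up to a constant factor (Theorem 3.5). It differs from the one asserted in [1, Theorem 3.3].
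4. We show that at most $L$ rapidly growing batches achieve rate tending to one, provided that the point is not in the span of the other subspaces and a no-tie condition holds (Theorem 3.6). This separates GOMP from both OMP and thresholding.

Several ideas come from elsewhere. Noise in the regressors is known to act as a ridge penalty [10]. This turns greedy selection into a version of the Wynn–Fedorov algorithm for optimal design [11]. Optimal designs are tied to $\ell_1$ minimization by Elfving's theorem [12], and to the group lasso by Sagnol and Pauwels [13]. Approximation guarantees for greedy sparse ridge regression appear in [14]. We also use the reciprocal-error recursion of greedy approximation [15] and a log-determinant potential [16]. Our task is to make these connections exact for batches of random points, selected without replacement, uniformly in the dimensions.

Section II describes the algorithm and the idea of the analysis. Section III states the results, and Section IV works out examples. Section V contains the proofs, and Section VI concludes. Supporting lemmas are proved in the appendix.

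## II. GOMP With a Batch Schedule

### A. The Algorithm

Fix a target $\mathbf y=\mathbf y_i$, and relabel the clusters so that $i\in I_1$. A *schedule* is a list of positive integers $p_1,\dots,p_M$, with partial sums $K_m=p_1+\dots+p_m$. Start from $A_0=\emptyset$ and $\mathbf r_0=\mathbf y$. Iteration $m$ selects the set $T_m$ of the $p_m$ indices $j\notin A_{m-1}\cup\{i\}$ with the largest *scores* $|\langle\mathbf y_j,\mathbf r_{m-1}\rangle|$. It sets $A_m=A_{m-1}\cup T_m$ and lets $\mathbf r_m$ be the component of $\mathbf y$ orthogonal to the columns of $\mathbf Y_{A_m}=[\mathbf y_j]_{j\in A_m}$.

OMP has $p_m\equiv1$, thresholding has $M=1$, and [1] takes $p_m\equiv p$. The stopping rule of [1] halts at the first $m$ with

$$\|\mathbf r_m\|>\big(1-\sqrt{p_m/n}\big)\|\mathbf r_{m-1}\| \tag{2.1}$$

and returns $A_{m-1}$. The AoD $\phi_m$ is the angle between $\mathbf r_m$ and $\mathcal S_1$. For a set $A$ not containing $i$, define the true neighbor rate and the excess residual by

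$$\mathrm{TNR}(A)=\frac{|A\cap I_1|}{|A|},\qquad E(A)=\min_{\mathbf c}\|\mathbf y-\mathbf Y_A\mathbf c\|^2-(\|\mathbf y\|^2-1). \tag{2.2}$$

The subtracted term does not depend on $A$. It is essentially the energy of the target's own noise.

### B. Why Should Greedy Search Solve an $\ell_1$ Problem?

This subsection is heuristic. Write $\mathbf y_j=\mathbf x_j+\mathbf e_j$, with unit signals and noise energy $\sigma^2$. For large $n$ the noise vectors are nearly orthogonal, so $E(A)$ is close to $\min_{\mathbf c}\|\mathbf x_i-\mathbf X_A\mathbf c\|^2+\sigma^2\|\mathbf c\|^2$. Neighbors therefore remain useful after they span the subspace, because they average out each other's noise.

Suppose that cluster $k$ supplies coefficients of total magnitude $a_k$, spread over $\pi_kK$ of the $K$ neighbors. The penalty is then at least $(\sigma^2/K)\sum_k a_k^2/\pi_k$. This is smallest when $\pi_k\propto a_k$, and then it equals $(\sigma^2/K)(\sum_k a_k)^2$. So a good fit should minimize an $\ell_1$ norm, and should divide its neighbors among the clusters in proportion to $\ell_1$ mass.

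## III. Theoretical Results

Let $\mathbf P_k$ be the orthogonal projector onto $\mathcal S_k$, let $D=\dim(\mathcal S_1+\dots+\mathcal S_L)$, and put

$$\Gamma=\frac{d_1+\dots+d_L}{\text{smallest nonzero eigenvalue of }\mathbf P_1+\dots+\mathbf P_L}\ \ge D.$$

We let $n\to\infty$. The subspaces, their number $L\ge2$, their dimensions $d_k\ge3$, the cluster sizes and the neighbor budget $K$ may all depend on $n$.

***Assumption 1:*** $\mathbf y_j=\mathbf x_j+\mathbf e_j$, where $\mathbf x_j$ is uniform on the unit sphere of $\mathcal S_k$ for $j\in I_k$, and $\mathbf e_j\sim\mathcal N(\mathbf 0,(\sigma^2/n)\mathbf I)$. These vectors are independent, and $\sigma>0$ is fixed. □

***Assumption 2:*** With $N_{\min}=\min_kN_k$,

$$\frac{K}{\Gamma+\log L}\to\infty,\qquad \frac{N_{\min}}{K}\to\infty,\qquad \frac{n}{K^2\log N}\to\infty. \tag{3.1}$$

□

Assumption 1 is the model of [1, 6]. Assumption 2 asks for many more neighbors than dimensions. Theorem 3.5 will show that rule (2.1) itself leads to this regime when $n$ and the clusters are large.

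A schedule is *fine* if $K_M=K$ and $\bar p=\max_mp_m$ satisfies one of the conditions

$$\text{(a) }\ \bar p\,D\log(K/D)=o(K);\qquad\text{(b) }\ L\text{ is bounded and }\bar p\log N\log K=o(K). \tag{3.2}$$

Every fixed batch size satisfies (a). Condition (b) allows a polylogarithmic number of iterations.

We now define the convex program. Let $Q_d(s)$ be the probability that a given coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $s$ in magnitude. For a set $J$ of clusters and $\mathbf v\in\mathbb R^n$, let $q_J(\mathbf v)$ be the solution $s$ of

$$\sum_{k\in J}N_k\,Q_{d_k}\big(s/\|\mathbf P_k\mathbf v\|\big)=K. \tag{3.3}$$

Terms with $\mathbf P_k\mathbf v=\mathbf 0$ are omitted, and $q_J(\mathbf v)=0$ if none remains. Thus $K$ points of these clusters are expected to have $|\langle\mathbf x_j,\mathbf v\rangle|>q_J(\mathbf v)$.

For a single cluster, $q_{\{k\}}(\mathbf v)=w_k\|\mathbf P_k\mathbf v\|$, where $N_kQ_{d_k}(w_k)=K$. If $d_k$ is fixed then $w_k\to1$. If $\log N=o(d_k)$ then, by Lemma 5.1,

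$$w_k^2=(2+o(1))\log(N_k/K)/d_k. \tag{3.4}$$

For the false clusters, write $q=q_{\{2,\dots,L\}}$ and define $w_F$ by $\sum_{k\ge2}N_kQ_{d_k}(w_F)=K$. Then $q(\mathbf v)\le w_F\|\mathbf v\|$. Put

$$\Phi(\mathbf u)=\sup\{\langle\mathbf u,\mathbf v\rangle:q(\mathbf v)\le1\}.$$

This is a norm on $\mathcal S_2+\dots+\mathcal S_L$, and is infinite elsewhere. For the signal $\mathbf x=\mathbf x_i$ of the target, the program is

$$\Lambda=\min_{\mathbf z\in\mathcal S_1}\left\{\frac{\|\mathbf z\|}{w_1}+\Phi(\mathbf x-\mathbf z)\right\}. \tag{3.5}$$

For bounded $L$, Lemma 5.1(a) gives $q(\mathbf v)=(1+o(1))\max_{k\ge2}w_k\|\mathbf P_k\mathbf v\|$. Then (3.5) is asymptotically the block $\ell_1$ problem of minimizing $\sum_k\|\mathbf z_k\|/w_k$ subject to $\sum_k\mathbf z_k=\mathbf x$ and $\mathbf z_k\in\mathcal S_k$.

Results 3.1–3.5 are stated under Assumptions 1 and 2. They hold on an event of probability tending to one, for all targets simultaneously.

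***Theorem 3.1 (Exact Recovery Rate):***

(a) Every set $A$ with $|A|\le K$ satisfies $\sigma^2\Lambda^2/E(A)\le|A|+o(K)$. Every fine schedule attains this bound: uniformly in $m$,

$$\sigma^2\Lambda^2/E(A_m)=K_m+o(K). \tag{3.6}$$

In particular, $E(A_M)=(1+o(1))\min_{|A|=K}E(A)$.

(b) Let $A$ be any set with $|A|\le K$, $|A|\asymp K$ and $\sigma^2\Lambda^2/E(A)=|A|+o(K)$. Examples are the output of a fine schedule and the best $K$-subset. Then there is $\mathbf z\in\mathcal S_1$ whose objective value in (3.5) is $(1+o(1))\Lambda$ and for which

$$\mathrm{TNR}(A)=\frac{\|\mathbf z\|}{w_1\Lambda}+o(1). \tag{3.7}$$

Up to $o(1)$, the true neighbors carry this same fraction of the squared norm of the least-squares coefficients.

*[Proof]:* See Section V-A. □

Unless the near-minimizers of (3.5) disagree about the ratio in (3.7), all fine schedules have the same rate at all noise levels. Among such schedules, larger batches save iterations and leave the rate unchanged.

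To decide when the rate tends to one, define

$$\chi=\sup_{\mathbf 0\ne\mathbf u\in\mathcal S_1}\frac{\langle\mathbf u,\mathbf x\rangle}{w_1\Phi(\mathbf u)}\ \le\ \frac{q(\mathbf x)}{w_1}. \tag{3.8}$$

***Corollary 3.2 (Sharp Threshold):*** Take a fine schedule. If $\limsup\chi<1$, then $\mathrm{TNR}(A_M)\to1$. If $\liminf\chi>1$ and $w_1/w_F$ is bounded away from zero, then $\limsup\mathrm{TNR}(A_M)<1$.

*[Proof]:* See Section V-B. □

Only vectors in $\mathcal W=\mathcal S_1\cap(\mathcal S_2+\dots+\mathcal S_L)$ contribute to $\chi$, so independent subspaces have $\chi=0$. For boundedly many clusters of equal size and equal dimension $d\gg\log N$, (3.8) gives $\chi\le\max_{k\ge2}\|\mathbf P_k\mathbf x\|+o(1)$. This maximum concentrates at the largest affinity $\|\mathbf P_k\mathbf P_1\|_F/\sqrt d$. Hence any affinity bounded away from one suffices.

***Corollary 3.3 (Rate Beyond the Threshold):*** Suppose that $\mathcal W$ is contained in every $\mathcal S_k$, as always holds when $L=2$. Let $\|\mathbf P_{\mathcal W}\mathbf x\|\to\cos\alpha$ with $0<\alpha\le\pi/2$, and let $w_1/w_F\to g\in(0,\infty)$. Take a fine schedule. If $g\ge\cos\alpha$, then $\mathrm{TNR}(A_M)\to1$. Otherwise, with $\beta=\arccos g$,

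$$\mathrm{TNR}(A_M)\to\frac{\sin\alpha}{\sin\beta\,\cos(\beta-\alpha)}. \tag{3.9}$$

*[Proof]:* See Section V-B. □

***Theorem 3.4 (Angle of Deviation):*** Take a fine schedule, and suppose that $\mathrm{TNR}(A_M)$ is bounded away from zero. For all but $o(K)$ values of $t\le K$, the iteration $m$ that selects the $t$th neighbor satisfies

$$\tan\phi_{m-1}=(1+o(1))\,\frac{w_1t}{\sigma\Lambda}. \tag{3.10}$$

*[Proof]:* See Section V-C. □

Thus, for fixed $p$, the AoD advantage anticipated in [1] is absent to first order in this regime.

***Theorem 3.5 (Stopping Time):*** Let $p_m\equiv p$ be fixed and put $K^*=\Lambda\,(pn/4)^{1/4}$. Suppose that $K^*\asymp K$ and $K^*\le K/2$. Then the set $\hat A$ returned by rule (2.1) satisfies

$$\frac{\sigma}{\sqrt{\sigma^2+p}}-o(1)\le\frac{|\hat A|}{K^*}\le1+o(1), \tag{3.11}$$

and Theorem 3.1(b) applies to $\hat A$.

*[Proof]:* See Section V-D. □

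Here $K$ is only a parameter of the analysis. The algorithm does not use it.

By Theorem 3.1(b), a method can improve on the rate (3.7) only by fitting worse than the best subset. A few large batches can do so, because they imitate block OMP [17] on the unknown subspaces.

To state this, condition on $\mathbf x$ and put $\mathbf v_0=\mathbf x$. Let $k_m$ maximize $w_k\|\mathbf P_k\mathbf v_{m-1}\|$, and let $\mathbf v_m$ be the component of $\mathbf x$ orthogonal to $\mathcal S_{k_1}+\dots+\mathcal S_{k_m}$. Let $m_*$ be the first step with $k_m=1$. If $\mathbf x\notin\mathcal S_2+\dots+\mathcal S_L$, no index repeats up to that step, so $m_*\le L$.

***Assumption 3:***

(i) $L$ is fixed, $d_k\asymp d$, and $\log N_k\asymp\log N=o(d)$. For every $J$, the nonzero eigenvalues of $\sum_{k\in J}\mathbf P_k$ are bounded away from zero.

(ii) The distance from $\mathbf x$ to $\mathcal S_2+\dots+\mathcal S_L$ is bounded away from zero.

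(iii) For some constant $\lambda>1$, the maximizer at each step $m\le m_*$ exceeds all other candidates by a factor of at least $\lambda$, and $\limsup(\log K/\log N_{\min})<1-\lambda^{-2}$. □

***Theorem 3.6 (Few Large Batches):*** Under Assumptions 1–3, take a schedule with $K_M\le K$ and $p_{\min}/d\to\infty$, where $p_{\min}=\min_mp_m$. With probability tending to one, $T_m\subset I_{k_m}$ for all $m\le\min(m_*,M)$. Hence, if $M\ge m_*$,

$$\mathrm{TNR}(A_{m_*})=p_{m_*}/K_{m_*}. \tag{3.12}$$

This equals $1/m_*$ for a constant batch size, and tends to one if $p_{m+1}/p_m\to\infty$ for each $m$. If also $M>m_*$ and $p_{\min}^3/(nd^2)\to\infty$, then rule (2.1) returns exactly $A_{m_*}$.

*[Proof]:* See Section V-E. □

For instance, $p_m=\lceil n^{2/5}(\log n)^m\rceil$ meets all the growth conditions on the batches when $n\ge d^{11}$. This schedule depends only on the ambient dimension.

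## IV. Worked Examples

### A. Four Schedules on the Same Data

Let $\mathcal S_k=\mathcal W\oplus\mathcal V_k$ have dimension $d\to\infty$, where $\mathcal W,\mathcal V_1,\mathcal V_2$ are mutually orthogonal and $\dim\mathcal W=\lfloor\delta d\rfloor$ with $3/4<\delta<1$. Take $N_1=d^3$, $N_2=d^6$, $K=d^2$ and $n=d^5$.

Then $\Gamma=2d$ and $w_1/w_2\to1/2$. A target in the smaller cluster has $\|\mathbf P_{\mathcal W}\mathbf x\|^2\to\delta$. Assumption 3 holds with $m_*=2$ and any $\lambda\in(\sqrt3,2\sqrt\delta)$. Corollary 3.3 and Theorem 3.6 give the following limits, all with $K$ neighbors.

| Schedule | Limiting TNR | At $\delta=0.99$ |
|---|---|---|
| One batch (thresholding) | $0$ | $0$ |
| Two equal batches | $1/2$ | $0.5$ |
| Two batches, $p_1=\lceil d^{3/2}\rceil$ | $1$ | $1$ |
| OMP or any fine schedule | $\dfrac{4\sqrt{1-\delta}}{\sqrt{3\delta}+3\sqrt{1-\delta}}$ | $0.198$ |

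The last row is also the rate of the best subset, and it tends to zero as $\delta\to1$.

### B. Many Equal Clusters

Errors do not require unequal clusters. Take $L=d^3$ subspaces of the same form, with $N_k=d^6$, $K=d^5$ and $n=d^{11}$. Then $\Gamma=d^4$ and again $w_1/w_F\to1/2$. The last row of the table now applies to every point.

### C. The Stopping Rule in Fixed Dimension

Fix mutually orthogonal subspaces, and take $N_k=n$ and $K=\lceil4(pn)^{1/4}\rceil$. Then $\Lambda\to1$ and $\chi=0$. By Theorem 3.5, rule (2.1) returns $\Theta(n^{1/4})$ neighbors, almost all of them true.

For large $n$ these data satisfy the hypotheses of [1, Theorem 3.3], which asserts a halt after about $d_1/p$ iterations when $\sigma$ is small. That statement therefore cannot hold with an absolute constant in its probability bound. Its proof, in (5.67)–(5.68) of [1], treats the residual as isotropic. In fact the residual retains a signal component, which later iterations detect.

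## V. Proofs

### A. Proof of Theorem 3.1

We need four lemmas.

***Lemma 5.1:*** For $d\ge3$:

(a) $Q_d(as)\le Q_d(s)^a$ for $a\ge1$, and $Q_d(as)\ge Q_d(s)^a$ for $0<a\le1$.

(b) $Q_d(\sqrt{s^2+t})\le Q_d(s)e^{-(d-1)t/2}$ for $s,t\ge0$.

(c) $Q_d(s)\ge1-s\sqrt d$.

(d) If $s\to0$ and $ds^2\to\infty$, then $-\log Q_d(s)=(1+o(1))ds^2/2$.

*[Proof]:* See Appendix A. □

***Lemma 5.2:*** With probability tending to one, the following holds uniformly over $\mathbf v\in\mathbb R^n$ and over all $J$ that consist of one cluster or of all clusters but one. At least $2K$ points of these clusters satisfy $|\langle\mathbf x_j,\mathbf v\rangle|\ge(1-o(1))q_J(\mathbf v)$. Moreover, every set $B$ of at most $K$ of their points satisfies

$$\|\mathbf X_B^T\mathbf v\|^2\le(|B|+o(K))\,q_J(\mathbf v)^2. \tag{5.1}$$

*[Proof]:* See Appendix B. □

***Lemma 5.3:*** With probability tending to one, the following holds uniformly over targets and over sets $A$ with $|A|\le K$. Let $\mathbf c$ be the least-squares vector in (2.2), and put

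$$\mathbf r=\mathbf y-\mathbf Y_A\mathbf c,\qquad\boldsymbol\rho=\mathbf x-\mathbf X_A\mathbf c,\qquad G(\mathbf c')=\|\mathbf x-\mathbf X_A\mathbf c'\|^2+\sigma^2\|\mathbf c'\|^2.$$

(a) Each of $G(\mathbf c)$, $\min G$ and $\langle\mathbf x,\boldsymbol\rho\rangle$ equals $(1+o(1))E(A)$.

(b) For $j\notin A\cup\{i\}$, each of $\langle\mathbf y_j,\mathbf r\rangle-\langle\mathbf x_j,\boldsymbol\rho\rangle$, $\langle\mathbf x_j,\mathbf r-\boldsymbol\rho\rangle$ and $w_1\|\mathbf P_1(\mathbf r-\boldsymbol\rho)\|$ is $o(\sqrt{E(A)/K})$.

*[Proof]:* See Appendix C. □

Write $E_m=E(A_m)$, let $\boldsymbol\rho_m$ be the vector $\boldsymbol\rho$ for $A_m$, and let $b_m$ be the smallest score in $T_m$.

***Lemma 5.4:*** For a fine schedule, with probability tending to one and for all targets, there are numbers $0\le\tilde p_m\le p_m$ such that

$$\sum_m(p_m-\tilde p_m)=o(K),\qquad E_{m-1}-E_m\ge(1-o(1))\,\tilde p_mb_m^2/\sigma^2. \tag{5.2}$$

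*[Proof]:* See Appendix D. □

*(i) Two properties of the program.* Let $\Lambda(\mathbf u)$ be the value of (3.5) with $\mathbf u$ in place of $\mathbf x$. It is a norm on $\mathcal S_1+\dots+\mathcal S_L$. Put $h(\mathbf v)=\max\{w_1\|\mathbf P_1\mathbf v\|,q(\mathbf v)\}$. Splitting $\mathbf x$ optimally gives

$$\langle\mathbf x,\mathbf v\rangle\le\Lambda\,h(\mathbf v). \tag{5.3}$$

Since $K/N_k\le1/2$, equation (3.3) and Lemma 5.1(c) give

$$\|\mathbf P_k\mathbf v\|\le2\sqrt{d_k}\,q_J(\mathbf v)\quad\text{for }k\in J. \tag{5.4}$$

Hence $\Lambda(\mathbf u)\le2\sqrt{d_k}\|\mathbf u\|$ for $\mathbf u\in\mathcal S_k$. A general $\mathbf u$ in the span equals $\sum_k\mathbf P_k\mathbf P^\dagger\mathbf u$, where $\mathbf P=\sum_k\mathbf P_k$. By Cauchy–Schwarz,

$$\Lambda(\mathbf u)\le2\Big(\sum_kd_k\Big)^{1/2}(\mathbf u^T\mathbf P^\dagger\mathbf u)^{1/2}\le2\sqrt\Gamma\,\|\mathbf u\|. \tag{5.5}$$

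In particular, $\Lambda^2=o(K)$.

*(ii) A bound for every subset.* Split $A$ into its true and false parts $A_t,A_f$, and split $\mathbf c$ accordingly. Put $a_t=\|\mathbf X_{A_t}\mathbf c_t\|/w_1$ and $a_f=\Phi(\mathbf X_{A_f}\mathbf c_f)$. By (5.1),

$$a_t\le\sqrt{|A_t|+o(K)}\,\|\mathbf c_t\|,\qquad a_f\le\sqrt{|A_f|+o(K)}\,\|\mathbf c_f\|. \tag{5.6}$$

Now $\Lambda\le\Lambda(\boldsymbol\rho)+a_t+a_f$. Using (5.5), (5.6) and Cauchy–Schwarz,

$$\Lambda^2\le\Big(4\Gamma+\frac{|A|+o(K)}{\sigma^2}\Big)G(\mathbf c).$$

Since $\Gamma=o(K)$, Lemma 5.3(a) yields the first claim of part (a). That claim implies $\sqrt{E(A)/K}=O(E(A)/\Lambda)$. So all errors in Lemma 5.3(b) are $o(E(A)/\Lambda)$.

*(iii) Greedy search attains the bound.* Put $u_m=\Lambda h(\boldsymbol\rho_{m-1})/E_{m-1}$. By (5.3) and Lemma 5.3(a), $u_m\ge1-o(1)$.

By Lemma 5.2, at least $2K$ points satisfy $|\langle\mathbf x_j,\boldsymbol\rho_{m-1}\rangle|\ge(1-o(1))h(\boldsymbol\rho_{m-1})$. At least $2K-K_{m-1}-1\ge p_m$ of them are still available. Lemma 5.3(b) therefore gives

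$$b_m\ge(1-o(1))\,u_mE_{m-1}/\Lambda. \tag{5.7}$$

Combining this with (5.2),

$$\frac1{E_m}-\frac1{E_{m-1}}\ge\frac{E_{m-1}-E_m}{E_{m-1}^2}\ge(1-o(1))\frac{\tilde p_mu_m^2}{\sigma^2\Lambda^2}.$$

Summing, and using step (ii), we obtain

$$K_m+o(K)\ge\frac{\sigma^2\Lambda^2}{E_m}\ge(1-o(1))\sum_{s\le m}\tilde p_su_s^2\ge K_m-o(K). \tag{5.8}$$

This proves part (a).

*(iv) The composition of a near-optimal set.* Let $A$ be as in part (b), and put $\pi=\mathrm{TNR}(A)$. We have $G(\mathbf c)=(1+o(1))\sigma^2\Lambda^2/|A|$. Hence $\Lambda(\boldsymbol\rho)=o(\Lambda)$ by (5.5), and the vector

$$\mathbf s=\frac{\sqrt{|A|}}{\Lambda}\big(\|\mathbf c_t\|,\|\mathbf c_f\|\big)\in\mathbb R^2$$

has norm at most $1+o(1)$. On the other hand, (5.6) gives

$$1-o(1)\le\frac{a_t+a_f}{\Lambda}\le\big\langle\mathbf s,(\sqrt\pi,\sqrt{1-\pi})\big\rangle+o(1).$$

It follows that $\mathbf s=(\sqrt\pi,\sqrt{1-\pi})+o(1)$, which is the claim about the coefficients.

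Now (5.6) gives $a_t\le(\pi+o(1))\Lambda$ and $a_f\le(1-\pi+o(1))\Lambda$. Both are equalities, because $a_t+a_f\ge(1-o(1))\Lambda$. Let $\mathbf z'$ attain $\Lambda(\boldsymbol\rho)$, and set $\mathbf z=\mathbf X_{A_t}\mathbf c_t+\mathbf z'$. Then

$$\|\mathbf z\|/w_1=(\pi+o(1))\Lambda,\qquad\Phi(\mathbf x-\mathbf z)=(1-\pi+o(1))\Lambda. \tag{5.9}$$

This proves part (b). □

### B. Proofs of Corollaries 3.2 and 3.3

Take $\mathbf z$ and $\pi$ from (5.9). The choice $\mathbf z=\mathbf x$ in (3.5) shows that $w_1\Lambda\le1$. By the definition of $\chi$,

$$1=\langle\mathbf z,\mathbf x\rangle+\langle\mathbf x-\mathbf z,\mathbf x\rangle\le\|\mathbf z\|+\chi w_1\Phi(\mathbf x-\mathbf z).$$

If $\limsup\chi<1$, this gives $1\le\pi+\chi(1-\pi)+o(1)$, so $\pi\to1$.

For the converse, suppose that $w_1/w_F\ge g_0>0$, and that a unit vector $\mathbf u\in\mathcal S_1$ satisfies $\langle\mathbf u,\mathbf x\rangle\ge(1+\mu)w_1\Phi(\mathbf u)$ with $\mu>0$ fixed. Note that $\Phi(\cdot)\ge\|\cdot\|/w_F$. Testing (3.5) with $\mathbf x-t\mathbf u$, where $t=\mu g_0$, gives

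$$w_1\Lambda\le1-t\langle\mathbf u,\mathbf x\rangle+t^2/2+tw_1\Phi(\mathbf u)\le1-\mu^2g_0^2/2.$$

If $\pi\to1$ along a subsequence, then $\|\mathbf x-\mathbf z\|\le w_F\Phi(\mathbf x-\mathbf z)\to0$. By (5.9), $w_1\Lambda\to1$, a contradiction. This proves Corollary 3.2.

In Corollary 3.3, the objective is finite only if $\mathbf u=\mathbf x-\mathbf z\in\mathcal W$. Since $\mathcal W$ lies in every subspace, $w_F\|\mathbf P_{\mathcal W}\mathbf v\|\le q(\mathbf v)\le w_F\|\mathbf v\|$. Hence $\Phi(\mathbf u)=\|\mathbf u\|/w_F$ on $\mathcal W$.

For given $t=\|\mathbf u\|$, the norm $\|\mathbf z\|$ is smallest when $\mathbf u$ points along $\mathbf P_{\mathcal W}\mathbf x$. So $w_1\Lambda$ converges to the minimum over $t\ge0$ of

$$f(t)=\sqrt{\sin^2\alpha+(\cos\alpha-t)^2}+gt.$$

This function is strictly convex and coercive. If $t_*$ is its minimizer, every near-optimal $\mathbf z$ therefore has $t\to t_*$ and $\|\mathbf z\|\to f(t_*)-gt_*$.

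If $g\ge\cos\alpha$, then $t_*=0$ and the ratio in (3.7) tends to one. Otherwise $t_*=\sin(\beta-\alpha)/\sin\beta$. Then $\|\mathbf z\|\to\sin\alpha/\sin\beta$ and $f(t_*)=\cos(\beta-\alpha)$, which gives (3.9). □

### C. Proof of Theorem 3.4

By (5.8), $\sum_m\tilde p_mu_m^2\le K+o(K)$. Also $u_m\ge1-o(1)$ and $\sum_m\tilde p_m=K-o(K)$. After discarding iterations that contain $o(K)$ neighbors in total, we may therefore assume that $u_m=1+o(1)$. After also discarding a suitable initial segment of $o(K)$ neighbors, (3.6) gives

$$E_{m-1}=(1+o(1))\sigma^2\Lambda^2/t=o(1)\quad\text{for }K_{m-1}<t\le K_m.$$

Take $\mathbf z$ and $\pi$ from (5.9) for the set $A_M$, and write $\boldsymbol\rho=\boldsymbol\rho_{m-1}$. Then

$$(1-o(1))\Lambda h(\boldsymbol\rho)\le\langle\mathbf x,\boldsymbol\rho\rangle\le\Lambda\big[\pi w_1\|\mathbf P_1\boldsymbol\rho\|+(1-\pi+o(1))h(\boldsymbol\rho)\big].$$

Since $\pi$ is bounded away from zero, $w_1\|\mathbf P_1\boldsymbol\rho\|=(1+o(1))h(\boldsymbol\rho)=(1+o(1))E_{m-1}/\Lambda$. By Lemma 5.3(b), the same holds for $w_1\|\mathbf P_1\mathbf r_{m-1}\|$.

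Finally, $\|\mathbf P_1\boldsymbol\rho\|^2=O(E_{m-1})\to0$ and $\|\mathbf r_{m-1}\|^2\to\sigma^2$. So $\tan\phi_{m-1}=(1+o(1))\sigma/\|\mathbf P_1\mathbf r_{m-1}\|$, which is (3.10). □

### D. Proof of Theorem 3.5

Run the algorithm up to $K$ neighbors, shortening the last batch if necessary. Put $\tau=\sqrt{p/n}$, so that $2\tau=p\Lambda^2/(K^*)^2$. The rule continues past iteration $m$ exactly when

$$E_{m-1}-E_m\ge(2\tau-\tau^2)\|\mathbf r_{m-1}\|^2, \tag{5.10}$$

and $\|\mathbf r_{m-1}\|^2=\sigma^2+E_{m-1}+o(1)$. Fix a small $\varepsilon>0$.

*Lower bound.* The Gram matrix of a batch has norm at most $p+\sigma^2+o(1)$, and projection cannot increase it. So (5.7) and identity (D.1) give

$$\frac{E_{m-1}-E_m}{\|\mathbf r_{m-1}\|^2}\ge(1-o(1))\frac{p}{(p+\sigma^2)\Lambda^2}\cdot\frac{E_{m-1}^2}{\sigma^2+E_{m-1}}.$$

The right side increases with $E_{m-1}$. Let $t=(1-\varepsilon)\sigma K^*/\sqrt{\sigma^2+p}$. While $K_{m-1}\le t$, Theorem 3.1(a) gives $E_{m-1}\ge(1-o(1))\sigma^2\Lambda^2/t$. The right side is then at least $(2-o(1))\tau/(1-\varepsilon)^2$, so (5.10) holds.

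*Upper bound.* Suppose that (5.10) holds throughout the range from $(1+\varepsilon)K^*$ to $(1+2\varepsilon)K^*$ neighbors. Over this range, $E$ would drop by at least

$$(1-o(1))\frac{\varepsilon K^*}{p}\,2\tau\sigma^2=(1-o(1))\frac{\varepsilon\sigma^2\Lambda^2}{K^*}.$$

By (3.6), the actual drop is asymptotically smaller by the factor $(1+\varepsilon)(1+2\varepsilon)$. This contradiction proves (3.11). By (3.6), the set $\hat A$ satisfies the hypothesis of Theorem 3.1(b). □

### E. Proof of Theorem 3.6

As with the reduced OMP of [6], we first study a *forced* run, whose iteration $m$ may select only from $I_{k_m}\setminus\{i\}$. All statements below hold with probability tending to one. We apply Lemma 5.2 with the target replaced by an independent copy.

By (3.4), all $w_k$ are comparable. For $m\le m_*$, Assumption 3(ii) gives

$$s_m:=w_{k_m}\|\mathbf P_{k_m}\mathbf v_{m-1}\|\ge w_1\langle\mathbf x,\mathbf v_{m-1}\rangle=w_1\|\mathbf v_{m-1}\|^2\gtrsim w_1. \tag{5.11}$$

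Since $E(A)\le1$, the errors in Lemma 5.3(b) are $o(K^{-1/2})=o(w_1)$.

*(i) The forced run follows block OMP.* We prove by induction that $\|\boldsymbol\rho_m-\mathbf v_m\|\to0$. This is trivial for $m=0$. Assume it for $m-1$, and write $k=k_m$. Lemmas 5.2 and 5.3(b) give

$$b_m\ge(1-o(1))s_m. \tag{5.12}$$

The residual $\mathbf r_{m-1}$ is independent of the candidates in cluster $k$. Let $\mathbf u$ be the unit vector along $\mathbf P_k\mathbf r_{m-1}$, and write

$$\mathbf x_j=a_j\mathbf u+(1-a_j^2)^{1/2}\boldsymbol\zeta_j.$$

The scores do not depend on the $\boldsymbol\zeta_j$. So, given the selection and the $a_j$, these vectors are independent and uniform on the unit sphere of $\mathcal S_k\cap\mathbf u^\perp$.

For $j\in T_m$, (5.12) and Lemma 5.3(b) give $|a_j|\gtrsim w_1\gtrsim d^{-1/2}$. Also $|a_j|\le1/2$ for all candidates, by Lemma 5.1(b) and $\log N=o(d)$.

Let $\mathbf a=(a_j)_{j\in T_m}$, and let $\mathbf Z$ have columns $(1-a_j^2)^{1/2}\boldsymbol\zeta_j$. Represent the $\boldsymbol\zeta_j$ as normalized Gaussian vectors. Since $p_m/d\to\infty$, the Gaussian facts in Appendix D show that all eigenvalues of $\mathbf Z\mathbf Z^T$ on $\mathcal S_k\cap\mathbf u^\perp$ are $\gtrsim p_m/d$.

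Moreover, $\mathbb E\|\mathbf Z\mathbf a\|^2\le\|\mathbf a\|^2$, so $\|\mathbf Z\mathbf a\|\le(p_m/d)^{1/4}\|\mathbf a\|$ by Markov's inequality. The matrix $\mathbf X_{T_m}\mathbf X_{T_m}^T$ has diagonal blocks $\|\mathbf a\|^2$ and $\mathbf Z\mathbf Z^T$, and its off-diagonal block $\mathbf Z\mathbf a$ is negligible against their geometric mean. Hence

$$\mathbf X_{T_m}\mathbf X_{T_m}^T\succeq c_0(p_m/d)\mathbf P_k$$

for a constant $c_0>0$.

Summing over batches and using Assumption 3(i), we can write $\mathbf x-\mathbf v_m=\mathbf X_{A_m}\mathbf c'$ with $\|\mathbf c'\|^2=O(d/p_{\min})$. For every $\mathbf c$,

$$G(\mathbf c)=\|\mathbf v_m\|^2+\|\mathbf x-\mathbf X_{A_m}\mathbf c-\mathbf v_m\|^2+\sigma^2\|\mathbf c\|^2.$$

Thus $\min G=\|\mathbf v_m\|^2+O(d/p_{\min})$. Lemma 5.3(a) now completes the induction. It also gives

$$E_m=\|\mathbf v_m\|^2+o(1),\qquad E_{m_*}=O(d/p_{\min}). \tag{5.13}$$

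*(ii) The actual run equals the forced run.* Choose $\lambda'\in(1,\lambda)$ with $\limsup(\log K/\log N_{\min})<1-\lambda'^{-2}$. For $j\in I_k\setminus\{i\}$, let $\boldsymbol\rho^{(j)}$ be the vector $\boldsymbol\rho_{m-1}$ of the forced run with point $j$ deleted. It is independent of $\mathbf x_j$, and it equals $\boldsymbol\rho_{m-1}$ whenever $j\notin A_{m-1}$.

By Lemma 5.1(d), the expected number of such $j$ with $|\langle\mathbf x_j,\boldsymbol\rho^{(j)}\rangle|>\lambda'w_k\|\mathbf P_k\boldsymbol\rho^{(j)}\|$ is at most

$$N_kQ_{d_k}(\lambda'w_k)=N_k(K/N_k)^{\lambda'^2+o(1)}\to0.$$

So every available point outside $I_{k_m}$ has score at most $(\lambda'/\lambda)s_m+o(w_1)$. By (5.11) and (5.12), this is less than $b_m$. The two runs therefore agree, which proves (3.12).

*(iii) Stopping.* For $m\le m_*$, (5.11) and (5.13) give

$$E_{m-1}-E_m\ge\|\mathbf P_{k_m}\mathbf v_{m-1}\|^2-o(1)\gtrsim1.$$

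Since $p_m/n\to0$, the rule continues. At iteration $m_*+1$ the drop is at most $E_{m_*}=O(d/p_{\min})=o(\sqrt{p_{\min}/n})$, while $\|\mathbf r_{m_*}\|^2\to\sigma^2$. So the rule halts and returns $A_{m_*}$. □

## VI. Conclusion

When many neighbors are drawn from noisy high-dimensional data, the effect of greed depends on the number of iterations. With many iterations, OMP and GOMP both fit as well as the best subset, and one convex program gives their recovery rate and AoD. Larger batches then save computation without changing the rate. With few iterations, each large batch removes a whole subspace. Growing batches can then make almost every neighbor true, even where OMP, thresholding and the best subset cannot.

The results are asymptotic and concern neighbor selection only. They do not cover budgets comparable to the subspace dimension, vanishing noise, the ties excluded by Assumption 3, or the accuracy of the subsequent spectral clustering.

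## Appendix

### A. Proof of Lemma 5.1

The magnitude $\xi$ of a coordinate has density $c_d(1-s^2)^{(d-3)/2}$ on $[0,1]$, where $\sqrt d\lesssim c_d\le\sqrt d$. This gives (c). The density is log-concave, so its tail $Q_d$ is log-concave. Together with $Q_d(0)=1$, this gives (a).

The density of $\xi^2$ is proportional to $z^{-1/2}(1-z)^{(d-3)/2}$. Since $z^{-1/2}$ decreases, the hazard rate of $\xi^2$ is at least $(d-1)/(2(1-z))\ge(d-1)/2$. This gives (b).

For (d), part (b) gives $Q_d(s)\le e^{-(d-1)s^2/2}$. Integrating the density over $[s,s+d^{-1/2}]$ gives the matching bound $Q_d(s)\gtrsim(1-(s+d^{-1/2})^2)^{d/2}$. These two bounds also give (3.4). □

### B. Proof of Lemma 5.2

Fix $J$ and a small $\varepsilon>0$, and put $\omega=K/N_{\min}\to0$. It suffices to treat nonzero $\mathbf v\in\sum_{k\in J}\mathcal S_k$. Write $\xi_j=|\langle\mathbf x_j,\mathbf v\rangle|$ and $q_J=q_J(\mathbf v)$. Sums over $j$ run over the points of the clusters in $J$.

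*One direction.* Each tail probability in (3.3) is at most $\omega$. Lemma 5.1(a) therefore gives

$$\sum_j\Pr\{\xi_j>(1+\varepsilon)q_J\}\le\omega^\varepsilon K,\qquad\sum_j\Pr\{\xi_j>(1-\varepsilon)q_J\}\ge\omega^{-\varepsilon}K. \tag{B.1}$$

Let $Z_j=(\xi_j^2/q_J^2-(1+\varepsilon)^2)_+$. Given $Z_j>0$, Lemma 5.1(b) and (5.4) show that $Z_j$ is dominated by an exponential variable of mean $12$. Hence

$$\sum_j\mathbb EZ_j\le12\omega^\varepsilon K,\qquad\Pr\Big\{\sum_jZ_j>\varepsilon K\Big\}\le e^{\omega^\varepsilon K-\varepsilon K/24}, \tag{B.2}$$

where the second bound uses $\mathbb Ee^{Z_j/24}\le1+\Pr\{Z_j>0\}$.

Let $H(\mathbf v)$ be the root mean square of the $K$ largest $\xi_j$. It is a seminorm. By (B.1), (B.2) and the Chernoff bound, for large $n$ and with probability at least $1-2e^{-\varepsilon K/48}$,

$$H(\mathbf v)\le(1+2\varepsilon)q_J,\quad\text{and at least }3K\text{ of the }\xi_j\text{ exceed }(1-\varepsilon)q_J. \tag{B.3}$$

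*All directions.* The function $q_J$ need not be convex, so we compare it with the norm

$$\|\mathbf v\|_*=\inf\Big\{s>0:\sum_j\mathbb E(\xi_j^2/s^2-1)_+\le K\Big\}.$$

At $s=(1+\varepsilon)q_J$ the sum is at most $12\omega^\varepsilon K$. At $s=(1-2\varepsilon)q_J$ it is at least $\varepsilon\omega^{-\varepsilon}K$. So, for large $n$ and all $\mathbf v$,

$$(1-2\varepsilon)q_J\le\|\mathbf v\|_*\le(1+\varepsilon)q_J.$$

The unit sphere of this norm has an $\varepsilon$-net of size at most $(3/\varepsilon)^D$. Since $D+\log L=o(K)$, with probability tending to one (B.3) holds at every net point for each of the at most $2L$ sets $J$.

The triangle inequality then gives $H(\mathbf v)\le(1+O(\varepsilon))\|\mathbf v\|_*$ for all $\mathbf v$. If $\|\mathbf v\|_*=1$ and $\mathbf v'$ is a nearest net point, fewer than $K$ indices satisfy $|\langle\mathbf x_j,\mathbf v-\mathbf v'\rangle|>H(\mathbf v-\mathbf v')=O(\varepsilon)$. So at least $2K$ of the $\xi_j$ exceed $(1-O(\varepsilon))q_J$.

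Finally, complete $B$ to a set of size $K$ using these points. This gives

$$\sum_{j\in B}\xi_j^2\le KH(\mathbf v)^2-(K-|B|)(1-O(\varepsilon))q_J^2\le(|B|+O(\varepsilon K))q_J^2.$$

Letting $\varepsilon\to0$ sufficiently slowly completes the proof. □

### C. Proof of Lemma 5.3

Lemma 5.1(b) gives $d_kw_k^2\le3\log N$, and $w_k\le1$. Let $\eta=C_\sigma\sqrt{\log N/n}=o(1/K)$, with $C_\sigma$ large enough. By Gaussian and Bernstein tail bounds and a union bound, with probability tending to one, for all $j,t,k$,

$$|\langle\mathbf y_j,\mathbf y_t\rangle-\langle\mathbf x_j,\mathbf x_t\rangle-\sigma^2\mathbf 1(j=t)|\le\eta,\quad|\langle\mathbf x_j,\mathbf e_t\rangle|\le\eta,\quad w_k\|\mathbf P_k\mathbf e_j\|\le\eta. \tag{C.1}$$

For every $\mathbf c'$ we have $1\le\|\mathbf x-\mathbf X_A\mathbf c'\|+\|\mathbf c'\|_1$. By Cauchy–Schwarz,

$$(1+\|\mathbf c'\|_1)^2\le\big(\|\mathbf x-\mathbf X_A\mathbf c'\|+2\sqrt K\|\mathbf c'\|\big)^2\le(1+4K/\sigma^2)G(\mathbf c'). \tag{C.2}$$

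By (C.1), the quantity $\|\mathbf y-\mathbf Y_A\mathbf c'\|^2-\|\mathbf y\|^2+1$ differs from $G(\mathbf c')$ by at most $\eta(1+\|\mathbf c'\|_1)^2=o(G(\mathbf c'))$. This proves the first two claims of (a).

For the least-squares vector, $\|\mathbf r\|^2=\langle\mathbf y,\mathbf r\rangle$. So

$$E(A)=1-\langle\mathbf y,\mathbf Y_A\mathbf c\rangle=\langle\mathbf x,\boldsymbol\rho\rangle+O(\eta\|\mathbf c\|_1),$$

and the error is $o(E(A))$ by (C.2). Each quantity in (b) has magnitude at most $\eta(1+\|\mathbf c\|_1)$, which is $o(\sqrt{E(A)/K})$ by (C.2). □

### D. Proof of Lemma 5.4

Let $T\subset T_m$ and let $\mathbf b=\mathbf Y_T^T\mathbf r_{m-1}$. Let $\mathbf B$ be the Gram matrix of $\mathbf Y_T$ after projecting out the columns of $\mathbf Y_{A_{m-1}}$. Then

$$E_{m-1}-E_m\ge E_{m-1}-E(A_{m-1}\cup T)=\mathbf b^T\mathbf B^{-1}\mathbf b. \tag{D.1}$$

Put $\sigma_+^2=\sigma^2+\eta K=\sigma^2+o(1)$. By (C.1), $\mathbf 0\prec\mathbf Y_A^T\mathbf Y_A\preceq\mathbf X_A^T\mathbf X_A+\sigma_+^2\mathbf I$ whenever $|A|\le K$. Schur complements preserve this order, so

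$$\mathbf B\preceq\sigma_+^2\big(\mathbf I+\mathbf X_T^T\mathbf H_{m-1}^{-1}\mathbf X_T\big),\qquad\mathbf H_m:=\sigma_+^2\mathbf I+\mathbf X_{A_m}\mathbf X_{A_m}^T.$$

The inequality in (5.2) therefore holds with

$$\tilde p_m=\frac{|T|}{1+\theta_m},\qquad\theta_m=\|\mathbf X_T^T\mathbf H_{m-1}^{-1}\mathbf X_T\|.$$

Note that $|T|-\tilde p_m\le\bar p\log(1+\theta_m)$. It remains to choose $T$ and bound the total loss.

*Case (a).* Take $T=T_m$. Then $\log(1+\theta_m)\le\log\det\mathbf H_m-\log\det\mathbf H_{m-1}$. The matrix $\mathbf X_{A_M}\mathbf X_{A_M}^T$ has rank at most $D$ and trace $K$. So the total loss is at most $\bar pD\log(1+K/(D\sigma^2))=o(K)$.

*Case (b).* We use three standard Gaussian facts [18].

- A $1$-Lipschitz function of a standard Gaussian matrix exceeds its mean by $t$, or falls below it by $t$, with probability at most $e^{-t^2/2}$ each.
- An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. For $a\le b$, its expected smallest singular value is at least $\sqrt b-\sqrt a$.
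- A $\chi^2_a$ variable lies in $[a/2,2a]$ with probability at least $1-2e^{-a/16}$.

Choose an integer $K_0=o(K)$ with $K_0/(D+\bar p\log N)\to\infty$. Call a cluster *mature* once $K_0$ of its points have been selected. Let $T$ consist of the members of $T_m$ whose clusters were mature before iteration $m$. In total this omits at most $L(K_0+\bar p)=o(K)$ points.

Put $f=\lceil64\log N\rceil$, and consider a cluster with $d_k>f$. Write $\mathbf x_j=\mathbf g_j/\|\mathbf g_j\|$, with $\mathbf g_j$ standard Gaussian in $\mathcal S_k$. With probability tending to one, all $\|\mathbf g_j\|^2$ lie in $[d_k/2,2d_k]$. By a union bound, all subsets $B\subset I_k$ also satisfy

$$\|\mathbf X_B\|^2=O(1+|B|\log N/d_k). \tag{D.2}$$

For $|B|=K_0$, consider $\min_{\dim\mathcal F=f}\|\mathbf P_{\mathcal F}\mathbf G_B\|_F$, where $\mathcal F\subset\mathcal S_k$ and $\mathbf G_B=[\mathbf g_j]_{j\in B}$. This function is $1$-Lipschitz, and its mean is at least $\sqrt f(\sqrt{K_0}-\sqrt{d_k})\ge\frac34\sqrt{fK_0}$. So it falls below $\frac12\sqrt{fK_0}$ with probability at most $e^{-fK_0/32}\le N^{-2K_0}$.

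Its square is the sum of the $f$ smallest eigenvalues of $\mathbf G_B\mathbf G_B^T$. By a union bound, for every such $B$ all the other eigenvalues are at least $K_0/4$. Apply this to the first $K_0$ points selected from cluster $k$. We obtain a subspace $\mathcal U\subset\mathcal S_k$ of codimension $f$ on which

$$\|\mathbf X_B^T\mathbf u\|^2\ge\frac{K_0}{8d_k}\|\mathbf u\|^2. \tag{D.3}$$

If $d_k\le f$, take $\mathcal U=\{\mathbf 0\}$.

Now fix a mature cluster $k$. Let $\mathbf H$ be $\sigma_+^2\mathbf I+\sum\mathbf x_j\mathbf x_j^T$ on $\mathcal S_k$, with the sum over its points selected so far. Let $\mathbf X$ hold its points in the current batch. Let $\tilde{\mathbf H}$ and $\tilde{\mathbf X}$ be their compressions to $\mathcal U$. The variational formula for an inverse quadratic form gives

$$\mathbf C:=\mathbf X^T\mathbf H^{-1}\mathbf X\ \succeq\ \tilde{\mathbf C}:=\tilde{\mathbf X}^T\tilde{\mathbf H}^{-1}\tilde{\mathbf X}.$$

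By (D.2) and (D.3), $\|\tilde{\mathbf C}\|=O((D+\bar p\log N)/K_0)=o(1)$.

The potential $\Psi=\log\det\mathbf H-\log\det\tilde{\mathbf H}$ is the log-determinant of a Schur complement of order at most $f$, whose eigenvalues lie in $[\sigma_+^2,\sigma_+^2+K]$. Its total increase is therefore at most $f\log(1+K/\sigma^2)$. Comparing ordered eigenvalues, its increase in one iteration is

$$\log\det(\mathbf I+\mathbf C)-\log\det(\mathbf I+\tilde{\mathbf C})\ge\log(1+\|\mathbf C\|)-o(1).$$

Finally, $\theta_m$ is at most the sum of $\|\mathbf C\|$ over the mature clusters. Hence

$$\sum_m|T|\log(1+\theta_m)\le L\bar pf\log(1+K/\sigma^2)+o(K)=o(K).\qquad\square$$
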